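\documentclass[11pt]{article}
\usepackage{amsthm,amsmath,amssymb}
\numberwithin{equation}{section}
\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{corollary}{Corollary}[section]
\theoremstyle{definition}
\newtheorem{definition}{Definition}[section]
\newtheorem{example}{Example}[section]
\newtheorem{remark}{Remark}[section]
\newcommand{\R}{\mathbb R}
\newcommand{\E}{{\rm E}}
\newcommand{\J}{\mathcal J}
\newcommand{\T}{\mathcal T}

\begin{document}

\title{Stein's density approach and Fisher information limit theorems for polynomials}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study polynomials of any fixed degree $d\ge2$ in i.i.d.\ standardized random variables whose characteristic function decays like some power. For normalized homogeneous sums with vanishing influences, we show that convergence in law to the Gaussian is equivalent to convergence in Fisher information. Under a rank condition and convergence of second moments, we extend this to general polynomials and to non-Gaussian limits having a positive density and a score of at most linear growth, in the generalized Fisher information distance of Ley and Swan. When the inputs have moments of all orders, we find the leading terms of the distance between a nearly Gaussian homogeneous sum and the Gaussian. The proofs rest on a converse to the Ley--Swan inequalities for smooth laws, a bound on characteristic functions of polynomials, and a Stein identity of arbitrary order.
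\end{abstract}

\section{Introduction}

Stein's density approach \cite{SDHR} attaches to a density $p$ the operator $\T_pf=(fp)'/p$. Ley and Swan \cite{LS} noticed that, for $W$ with density $q$ and suitable $f$,
\begin{equation}\label{eq:LS}
\E[\T_pf(W)]=\E\left[f(W)\left(\frac{p'}{p}-\frac{q'}{q}\right)(W)\right].
\end{equation}
They deduced that many probability metrics are dominated by the \emph{generalized Fisher information distance}
\[
\J(p,W)=\E\left[\left(\frac{p'}{p}-\frac{q'}{q}\right)^2(W)\right],
\]
which we set to $+\infty$ when $W$ has no absolutely continuous density. For the standard Gaussian density $\phi$ one has in particular (see \cite{JB,LS})
\begin{equation}\label{eq:pinsker}
\int|q-\phi|\le\sqrt{2\J(\phi,W)},\qquad \sup|q-\phi|\le\sqrt{\J(\phi,W)}.
\end{equation}

To turn such inequalities into limit theorems one must prove that $\J$ is small. This is well understood for sums of independent variables \cite{JB,BCG,BCGstable}. Much less is known for the nonlinear statistics on which Stein's method is most useful. For polynomials, the results we know of require Gaussian inputs \cite{NN,HMP} or are worked out in degree two \cite{Dung,HMPquad}.

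In this paper we treat every degree $d\ge2$. The inputs $X_1,X_2,\dots$ are i.i.d.\ and satisfy
\begin{equation}\label{eq:C}
\E X_1=0,\quad \E X_1^2=1,\quad |\E e^{itX_1}|=O(|t|^{-\varepsilon})\ \text{ for some }\varepsilon>0. \tag{C}
\end{equation}
Every standardized density of bounded variation qualifies. For normalized sums, \eqref{eq:C} is necessary and sufficient for the central limit theorem in Fisher information \cite{JB,BCG}. Under \eqref{eq:C} we prove the following.
\begin{enumerate}
\item Homogeneous sums $W_n$ of degree $d$, with unit variance and vanishing influences, converge in law to $\mathcal N(0,1)$ if and only if $\J(\phi,W_n)\to0$ (Corollary~\ref{cor:dejong}).
\item Let $W_n$ be polynomials of degree $d$ whose leading coefficients have vanishing influences and satisfy a rank condition. If they converge in law, together with their second moments, then the limit has a smooth density $p$. If moreover $p>0$ and $p'/p$ grows at most linearly, then $\J(p,W_n)\to0$ (Theorem~\ref{thm:limit}).
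\item Let $X_1$ have all moments. Let $W$ be a homogeneous sum with unit variance, cumulants $\kappa_j$ and influences $\tau_i$. If $\delta=|\kappa_4|+\sum_i\tau_i^2$ is small enough, then (Theorem~\ref{thm:rate})
\[
\sqrt{\J(\phi,W)}=\sqrt{\kappa_3^2/2+\kappa_4^2/6}+O\big(\kappa_3^2+\delta^{5/4}\big).
\]
\end{enumerate}

The paper is organized as follows. In Section~\ref{sec:reverse} we read \eqref{eq:LS} in the opposite direction and bound $\J$ by means of $\T_p$ when $q$ is smooth. In Section~\ref{sec:cf} we establish this smoothness for polynomials. In Section~\ref{sec:stein} we construct a non-Gaussian target whose Stein operator fits a homogeneous sum to any prescribed order. Section~\ref{sec:appl} contains the limit theorems, examples and a comparison with the literature.

\section{The density approach in reverse}\label{sec:reverse}

In this section $p$ is a positive $C^2$ function on $\R$ with score $\rho=p'/p$. Only $\rho$ enters $\T_p$ and $\J(p,\cdot)$, so $p$ need not be integrable. For $W$ with a $C^1$ density $q$ we put $u=q'-\rho q$. Then
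\begin{equation}\label{eq:u}
\J(p,W)=\int_{\{q>0\}}\frac{u^2}{q},\qquad \E[\T_pf(W)]=-\int fu\quad\text{for } f\in C_c^\infty(\R).
\end{equation}
We write $g^*(x)=\sup_{|y-x|\le1}|g(y)|$, and quotients by $q$ are read as $0$ where $q=0$.

\begin{definition}
For integers $K,b\ge0$ let
\[
\|f\|_{K,b}=\max_{0\le j\le K}\sup_x\frac{|f^{(j)}(x)|}{(1+|x|)^b}.
\]
The \emph{smooth Stein discrepancy} of $W$ from $p$ is
\[
\mathcal S_K(p,W)=\sup\big\{|\E[\T_pf(W)]|: f\in C_c^\infty(\R),\ \|f\|_{K,0}\le1\big\}.
\]
\end{definition}

By \eqref{eq:u} we have $\mathcal S_K\le\sqrt{\J}$. The obstacle to a converse is the denominator $q$, for which we have no lower bound. We remove it with a variant of Glaeser's inequality \cite{Gl}.

\begin{lemma}\label{lem:glaeser}
If $q\in C^2$, then $u^2/q\le12\,(u')^*+6\,(1+\rho^*)|u|$.
\end{lemma}

\begin{proof}
Fix $x$ with $u(x)\ne0$ and let
\[
s=\frac{|u(x)|}{2(u')^*(x)+(1+\rho^*(x))|u(x)|}\le1 .
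\]
On $[x-s,x+s]$ the function $u$ keeps its sign, $|u|\ge|u(x)|/2$ and $p\le3p(x)$. Since $(q/p)'=u/p$, the ratio $q/p$ drops by at least $s|u(x)|/(6p(x))$ between $x$ and one of the endpoints. It remains nonnegative, so $q(x)\ge s|u(x)|/6$. This is the claim.
\end{proof}

We also need a standard interpolation. Given $k$, fix $\psi\in C_c^\infty(-1,1)$ with integral one and vanishing moments of orders $1,\dots,k$, and put $\psi_h=h^{-1}\psi(\cdot/h)$. By Taylor's formula, for $g\in C^k$, $j<k$ and $0<h\le1$,
\begin{equation}\label{eq:interp}
|g^{(j)}|\le|g*\psi_h^{(j)}|+C_kh^{k-j}(g^{(k)})^* .
\end{equation}

\begin{lemma}\label{lem:tail}
If $q\in C^{11}$ and $\|q^{(11)}\|_\infty\le M$, then
\[
q(x)+q'(x)^2/q(x)\le C_M\,{\rm P}(|W-x|\le2)^{3/4}.
\]
\end{lemma}

\begin{proof}
Call the probability $\omega$; we may assume $\omega>0$. For $j\le2$, \eqref{eq:interp} gives $(q^{(j)})^*(x)\le C(h^{-1-j}\omega+h^{11-j}M)$. For $h=\omega^{1/12}$ this is at most $C_M\omega^{3/4}$. Now apply Lemma~\ref{lem:glaeser} with $\rho=0$.
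\end{proof}

\begin{theorem}\label{thm:converse}
Let $K,b\ge0$. Suppose that $\rho\in C^{K+3}$, $q\in C^{K+11}$, and that $\|\rho\|_{K+3,b}$, $\|q\|_{K+11,0}$ and $\E|W|^{6b+3}$ are at most $M$. Then
\[
\J(p,W)\le C\,\mathcal S_K(p,W)^{1/4},
\]
where $C$ depends only on $K,b,M$.
\end{theorem}

\begin{proof}
Write $\mathcal S=\mathcal S_K(p,W)$. By Lemma~\ref{lem:tail} and Markov's inequality,
\begin{equation}\label{eq:first}
u^2/q\le2q'^2/q+2\rho^2q\le C(1+|x|)^{2b-\frac34(6b+3)}.
\end{equation}
This settles the case $\mathcal S>1$. Otherwise apply \eqref{eq:interp} to $u$, with $k=K+3$ and $j\le1$, and bound the convolution by \eqref{eq:u}:
\[
|u(x)|+|u'(x)|\le C\big(\mathcal S h^{-K-2}+h^{K+2}(1+|x|)^b\big).
\]
Take $h^{K+2}=\mathcal S^{1/2}$, or let $h\to0$ if $\mathcal S=0$. Lemma~\ref{lem:glaeser} then gives $u^2/q\le C\mathcal S^{1/2}(1+|x|)^{2b}$. The geometric mean of this bound and \eqref{eq:first} is at most $C\mathcal S^{1/4}(1+|x|)^{-9/8}$, which we integrate.
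\end{proof}

If no rate is needed, two moments suffice.

\begin{lemma}\label{lem:qual}
Let $W_n\to W_\infty$ in law, with $\E W_n^2\to\E W_\infty^2<\infty$, and suppose that $\limsup_n\sup_t|t|^k|\E e^{itW_n}|<\infty$ for every $k$. Then $W_\infty$ has a $C^\infty$ density $p$. For each $j$, $W_n$ eventually has a $C^j$ density $q_n$, and $q_n^{(j)}\to p^{(j)}$ uniformly. If moreover
\begin{equation}\label{eq:score}
p>0\quad\text{and}\quad|p'(x)/p(x)|\le C(1+|x|)\quad\text{on }\R,
\end{equation}
then $\J(p,W_n)\to0$.
\end{lemma}

\begin{proof}
The first claims follow from Fourier inversion and dominated convergence. Under \eqref{eq:score} they imply that $(q_n'-\rho q_n)^2/q_n\to0$ pointwise. By Lemma~\ref{lem:tail} and Chebyshev's inequality, for large $n$ this function is at most
\[
C(1+|x|)^{-3/2}+C(1+x^2)q_n(x).
\]
These majorants converge pointwise, and their integrals converge to the integral of their limit. The generalized dominated convergence theorem concludes.
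\end{proof}

\section{Bounding the characteristic function}\label{sec:cf}

From now on $d\ge2$ is fixed and \eqref{eq:C} is in force. Constants may depend on $d$, on the law of $X_1$ and on the other parameters named in each statement, but never on the number of variables or on the coefficients.

Let $\chi(t)=\E e^{itX_1}$. Under \eqref{eq:C} the law of $X_1$ is not lattice, so $|\chi(t)|<1$ for $t\ne0$. Also $|\chi(t)|=1-t^2/2+o(t^2)$ at the origin. Hence there is $\eta\in(0,1]$ such that
\begin{equation}\label{eq:eta}
|\chi(t)|\le(1+t^2)^{-\eta}\qquad\text{for all }t.
\end{equation}

We identify an array $T:[n]^d\to\R$ with a $d$-linear form, and write $\|T\|$ for the Euclidean norm of its entries. We shall often use the following classical fact. If $(\zeta_i^1,\dots,\zeta_i^r)$, $i\in[n]$, are independent centered vectors and $s\ge2$, then
\begin{equation}\label{eq:H}
\Big\|\sum_{i_1,\dots,i_r\text{ distinct}}v(i_1,\dots,i_r)\,\zeta^1_{i_1}\cdots\zeta^r_{i_r}\Big\|_s\le C_{r,s}\|v\|\max_{i,l}\|\zeta_i^l\|_s^r .
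\end{equation}
It follows by splitting the sum according to the ordering of the indices and applying Burkholder's inequality $r$ times.

\begin{definition}
A \emph{kernel} is a symmetric array $a:[n]^d\to\R$ which vanishes whenever two indices coincide. Its \emph{homogeneous sum} is $Q_a(x)=a(x,\dots,x)$. Its \emph{influences} are $\tau_i=\|a(i,\cdot)\|^2$, and $\tau(a)=\max_i\tau_i$. The \emph{leading kernel} of a polynomial $F$ of degree at most $d$ is the kernel $a$ for which no monomial of $F-Q_a$ involves $d$ distinct variables.
\end{definition}

\begin{definition}
Let $k\ge3$ and $\nu=k^{d-1}$. Take independent standard Gaussian vectors $G^l_j$ ($l<d$, $j\le k$) and $G^d_j$ ($j\le\nu$) in $\R^n$. Let $\mathsf M_k(T)$ be the $\nu\times\nu$ matrix with entry $T(G^1_{j_1},\dots,G^d_{j_d})$ in row $(j_1,\dots,j_{d-1})$ and column $j_d$. The \emph{rank functional} of $T$ is
\[
R_k(T)=\E\big[(\det\mathsf M_k(T))^2\big].
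\]
\end{definition}

For a symmetric matrix with eigenvalues $\lambda_i$, the Cauchy--Binet formula gives $R_k=(k!)^2\sum_{i_1<\dots<i_k}\lambda_{i_1}^2\cdots\lambda_{i_k}^2$. Up to a constant, this is the spectral remainder of \cite{HMP,HMPquad}.

\begin{theorem}\label{thm:cf}
For $k\ge3$ and $r>0$ there are $\tau_0,C>0$ with the following property. If $F$ is a polynomial of degree at most $d$ whose leading kernel satisfies $\|a\|\le1$, $R_k(a)\ge r$ and $\tau(a)\le\tau_0$, then
\[
|\E e^{itF(X)}|\le C|t|^{-(k-1)(\eta/2)^d}\qquad\text{for all }t\ne0.
\]
\end{theorem}

\begin{proof}
For a $d$-linear form $S$, put $\beta(S)=\E e^{iS(G^1,\dots,G^d)}$, where the $G^l$ are independent standard Gaussian vectors. Freezing all arguments but two leaves a random matrix $B$, and
\begin{equation}\label{eq:beta}
\beta(S)=\E\det(I+BB^\top)^{-1/2}>0 .
\end{equation}

\emph{Step 1: splitting the variables.} Assign each $i\in[n]$, independently and uniformly, to one of $d$ classes $A_1,\dots,A_d$, and let $T=a\,\mathbb I_{A_1\times\dots\times A_d}$. The entries of $d^{d/2}\mathsf M_k(T)$ are $a(\xi^1_{j_1},\dots,\xi^d_{j_d})$, where
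\[
\xi^l_j(i)=\sqrt d\,\mathbb I_{A_l}(i)\,G^l_j(i).
\]
The vectors $\xi(i)=(\xi^l_j(i))_{l,j}$ are independent and centered, with identity covariance. Replace them one at a time by standard Gaussian vectors.

Since $a$ is a kernel, each entry is an affine function of $\xi(i)$. By \eqref{eq:H}, its constant term is $O(1)$ and its linear coefficients are $O(\sqrt{\tau_i})$ in every $L^s$. Expand the squared determinant in powers of $\xi(i)$. Terms of degree at most two have the same expectation before and after the replacement. The other terms contribute $O(\tau_i^{3/2})$, by H\"older's inequality. As $\sum_i\tau_i\le1$, we obtain
\[
|d^{d\nu}\,\E R_k(T)-R_k(a)|\le C\sqrt{\tau(a)} .
\]
For $\tau_0$ small we can therefore fix a partition with $R_k(T)\ge d^{-d\nu}r/2$.

\emph{Step 2: passing to Gaussian inputs.} Let $S=d!\,tT$. We claim that
\begin{equation}\label{eq:compare}
|\E e^{itF(X)}|\le\beta(S)^{(\eta/2)^d}.
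\end{equation}
We begin with Weyl differencing, used for quadratic statistics in \cite{Go}. Conditionally on the variables outside $A_1$, the Cauchy--Schwarz inequality gives $|\E e^{itF(X)}|^2\le\E e^{it(F(X)-F(X'))}$, where $X'$ is $X$ with the class $A_1$ resampled. Repeat this for $A_2,\dots,A_d$. The $d$ differences annihilate every monomial that misses a class. Hence
\[
|\E e^{itF(X)}|^{2^d}\le\E e^{iS(\tilde X^1,\dots,\tilde X^d)},
\]
where all coordinates of all the $\tilde X^l$ are independent, with characteristic function $|\chi|^2$.

Let $Y^l$ have independent coordinates $\sqrt{V_i}\,G_i$, with $V_i\sim\chi^2_4$ independent of $G_i\sim\mathcal N(0,1)$. Their characteristic function is $(1+t^2)^{-2}$. Given the other arguments, $S$ is a linear form in the $l$th one, with coefficients $b_i$ say. By \eqref{eq:eta} and Jensen's inequality,
\[
\E\prod_i|\chi(b_i)|^2\le\Big(\E\prod_i(1+b_i^2)^{-2}\Big)^\eta .
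\]
Applying this for $l=1,\dots,d$ yields
\[
\E e^{iS(\tilde X^1,\dots,\tilde X^d)}\le\big(\E e^{iS(Y^1,\dots,Y^d)}\big)^{\eta^d}.
\]

Next, let $B$ be any matrix and $V={\rm diag}(V_i)$. We have $\det(I+BVB^\top)=\sum_{J}w_J\prod_{i\in J}V_i$, where the $w_J\ge0$ are the principal minors of $B^\top B$. The function $x^{-1/2}$ is convex and $\E V_i^{-1/2}=\sqrt{\pi/8}<1$. Therefore
\[
\E e^{-|BY^l|^2/2}=\E\det(I+BVB^\top)^{-1/2}\le\Big(\sum_Jw_J\Big)^{-1/2}=\E e^{-|BG^l|^2/2}.
\]
Integrating out the Gaussian factor of any other argument puts $\E e^{iS}$ in the form $\E e^{-|BY^l|^2/2}$, with $B$ independent of $Y^l$. So replacing the $Y^l$ successively by the $G^l$ can only increase $\E e^{iS}$. This proves \eqref{eq:compare}.

\emph{Step 3: compression.} We borrow from \cite{HMP} the idea of compressing by a Gaussian matrix. It is applied there to a Hessian; we apply it to every argument of the form.

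Let $S$ be any $d$-linear form and $A$ a standard Gaussian matrix with $m$ columns. Let $S_A$ be obtained by substituting $Ay$, $y\in\R^m$, for one argument. In \eqref{eq:beta}, let this argument index the columns of $B$, and put
\[
Z=\det(I+BB^\top),\qquad Z_A=\det(I+BAA^\top B^\top).
\]
These are the sums of the squared minors of $B$ and of $BA$. By the Cauchy--Binet formula, averaging over $A$ multiplies the contribution of the minors of size $j$ by $j!\binom mj\le m!$. Thus $\E_AZ_A\le m!\,Z$. H\"older's inequality gives
\[
\beta(S)^3=(\E_BZ^{-1/2})^3\le\beta(S_A)^2\,\E_B[Z_AZ^{-3/2}].
\]
Dividing by $\beta(S_A)^2\beta(S)^3$ and averaging over $A$, we get
\[
\E_A[\beta(S_A)^{-2}]\le m!\,\beta(S)^{-2}.
\]
Apply this with $m=k$ to the first $d-1$ arguments of $tT$, and with $m=\nu$ to the last. The resulting form is $t\mathsf M$, where $\mathsf M=\mathsf M_k(T)$, and so
\begin{equation}\label{eq:compress}
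\E[\beta(t\mathsf M)^{-2}]\le C\beta(tT)^{-2}.
\end{equation}

\emph{Step 4: conclusion.} Let $\sigma$ be the least singular value of $\mathsf M$, and let the $g^l$ be independent standard Gaussian vectors in $\R^k$. Integrate out the last argument. Since $\E|g^l|^{1-k}<\infty$,
\[
\beta(t\mathsf M)\le\E_g\exp\big(-t^2\sigma^2|g^1|^2\cdots|g^{d-1}|^2/2\big)\le C(|t|\sigma)^{1-k}.
\]
On the other hand $(\det\mathsf M)^2\le\sigma^2\|\mathsf M\|^{2\nu-2}$, and the moments of $\|\mathsf M\|$ are bounded. By H\"older's inequality, $R_k(T)^{k-1}\le C\,\E\sigma^{2k-2}$. Inserting both bounds in \eqref{eq:compress} gives
\[
\beta(tT)\le C\big(t^2R_k(T)\big)^{-(k-1)/2}.
\]
Together with Step 1 and \eqref{eq:compare}, this proves the theorem.
\end{proof}

The rank functional can be bounded below by a deterministic test. We write $H_j$ for the monic Hermite polynomials.

\begin{lemma}\label{lem:test}
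For each $k$ there is $c>0$ such that, for all vectors $y^l_j$ of norm at most one,
\[
R_k(a)\ge c\,\big(\det[a(y^1_{j_1},\dots,y^d_{j_d})]\big)^2 .
\]
\end{lemma}

\begin{proof}
The determinant is a homogeneous polynomial $\Phi$ of degree $D=d\nu$ in the concatenated vector $y$, and $|y|^2\le(d-1)k+\nu$. For $y\neq0$, Gaussian integration by parts gives
\[
D!\,\Phi(y)=\E[\partial_y^D\Phi(G)]=|y|^D\,\E\big[\Phi(G)H_D(\langle y,G\rangle/|y|)\big].
\]
Apply the Cauchy--Schwarz inequality.
\end{proof}

\section{Stein-type identities for homogeneous sums}\label{sec:stein}

Given arrays $v,w$, identify $r$ indices of $v$ with $r$ indices of $w$, and sum over $l\le r$ of them. Up to the order of the indices, the result is
\[
(v\star_r^lw)(\mathbf j,\mathbf x,\mathbf y)=\sum_{\mathbf i\in[n]^l}v(\mathbf i,\mathbf j,\mathbf x)\,w(\mathbf i,\mathbf j,\mathbf y),\qquad\mathbf j\in[n]^{r-l}.
\]
Throughout this section $a$ is a kernel with $\|a\|\le1$, and
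\[
\theta=\theta(a)=\max_{1\le r<d}\|a\star_r^ra\|^{1/2},\qquad\iota=\sum_i\tau_i^2 .
\]
The $\tau_i$ are the diagonal entries of $a\star_{d-1}^{d-1}a$, so $\tau(a)^2\le\iota\le\theta^4\le1$.

\begin{lemma}\label{lem:glue}
We always have $\|v\star_r^lw\|\le\|v\|\|w\|$. If $r\ge1$ and $l<d$, then
\[
\|v\star_r^la\|\le\theta\|v\|\qquad\text{and}\qquad\|a\star_r^la\|\le\theta^2.
\]
If $l<r$, then $\|a\star_r^la\|\le\sqrt\iota$.
\end{lemma}

\begin{proof}
By the Cauchy--Schwarz inequality,
\[
\|v\star_r^lw\|^2\le\sum_{\mathbf j}\|v(\cdot,\mathbf j,\cdot)\|^2\|w(\cdot,\mathbf j,\cdot)\|^2.
\]
This gives the first claim. It also gives all the claims when $l<r$, because then $\|a(\cdot,\mathbf j,\cdot)\|^2\le\tau_{j_1}$. If $1\le l=r<d$, view $a$ as an $n^r\times n^{d-r}$ matrix. Its squared operator norm is at most $\|a\star_r^ra\|\le\theta^2$.
\end{proof}

A \emph{diagram} with $m$ rows is a partition $\pi$ of $[m]\times[d]$ into blocks of size at least two, none of which meets a row twice. Two rows are adjacent if some block meets both, and $\pi$ is connected if the resulting graph is. Place a copy of $a$ on each row, give all cells of a block the same index, multiply, and sum over all indices. Call the result $N_\pi$. The next lemma is proved in the Appendix.

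\begin{lemma}\label{lem:diagram}
Let $\pi$ be a connected diagram with $m$ rows. Then $|N_\pi|\le\theta^2$ if $m=3$, and $|N_\pi|\le\theta^m$ if $m\ge4$. If $m=4$ and some block has size at least three, then $|N_\pi|\le\theta^2\sqrt\iota$.
\end{lemma}

\begin{lemma}\label{lem:rank}
For each $k\ge3$ we have $R_k(a)=\nu!\,\|a\|^{2\nu}+O(\theta^2)$.
\end{lemma}

\begin{proof}
The entries of $\mathsf M_k(a)$ are centered and uncorrelated, with variance $\|a\|^2$. By the diagram formula \cite{PT}, each joint cumulant of order $m\ge3$ is a sum of $N_\pi$ over certain connected pairings, hence is $O(\theta^2)$. So the moments of the entries agree, up to $O(\theta^2)$, with those of independent $\mathcal N(0,\|a\|^2)$ variables. For the latter, the squared determinant has mean $\nu!\,\|a\|^{2\nu}$.
\end{proof}

For the rest of this section $X_1$ has moments of all orders, and $W=Q_a(X)$ has variance $d!\,\|a\|^2=1$. By \eqref{eq:H}, each moment of $W$ is bounded. We write $\kappa_m$ for the cumulants of $W$, and
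\[
\delta=|\kappa_4|+\iota,\qquad\gamma=|\kappa_3|+\theta^4 .
\]

\begin{lemma}\label{lem:cum}
We have $|\kappa_3|\le C\theta^2$ and $|\kappa_m|\le C_m\theta^m$ for $m\ge4$. Moreover $C^{-1}\delta\le\theta^4\le C\delta$.
\end{lemma}

\begin{proof}
The Leonov--Shiryaev formula \cite{PT} reads
\begin{equation}\label{eq:leonov}
\kappa_m=\sum_{\pi\text{ connected}}N_\pi\prod_{B\in\pi}\kappa_{|B|}(X_1).
\end{equation}
With Lemma~\ref{lem:diagram}, this gives every claim except $\theta^4\le C\delta$. For $m=4$, the pairings contribute the fourth cumulant of $Q_a(G)$, where $G$ is standard Gaussian. By \cite[Lemma 5.2.4]{NPbook}, this is at least
\[
(d!)^2\sum_{r=1}^{d-1}\binom dr^2\|a\star_r^ra\|^2\ge\theta^4.
\]
Hence $\theta^4\le|\kappa_4|+C\theta^2\sqrt\iota$, and so $\theta^4\le2|\kappa_4|+C^2\iota$.
\end{proof}

Expansions of the following kind go back to \cite{Ba} for sums of independent variables; see \cite{BBNP} for Wiener space. As in \cite{DP}, we shall resample one coordinate at a time.

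\begin{theorem}\label{thm:identity}
For every $N$ there is $K\ge3$ such that, for every $b$ and every smooth $f$ with $\|f\|_{K,b}<\infty$,
\[
\Big|\E[Wf(W)]-\sum_{j=1}^K\frac{\kappa_{j+1}}{j!}\,\E f^{(j)}(W)\Big|\le C_{N,b}\,\theta^N\|f\|_{K,b}.
\]
\end{theorem}

\begin{proof}
Let $h_0=1,h_1(x)=x,h_2,\dots$ be the orthonormal polynomials of $X_1$. Let $\mathcal P_D$ be the space of polynomials in $X$ of degree at most $D$. Each element of $\mathcal P_D$ is an orthogonal sum of boundedly many terms
\begin{equation}\label{eq:V}
V=\sum_{i_1<\dots<i_s}v(i_1,\dots,i_s)\,h_{k_1}(X_{i_1})\cdots h_{k_s}(X_{i_s}),\qquad k_1,\dots,k_s\ge1,
\end{equation}
and $\|V\|_2=\|v\|$. By \eqref{eq:H} and H\"older's inequality, all Lebesgue norms of finite exponent are equivalent on $\mathcal P_D$.

Let $\Delta_i$ be the increment caused by replacing $X_i$ by an independent copy, and let $\E'$ integrate over the copies. Put $\mathsf L=-\sum_i\E'\Delta_i$. This operator multiplies \eqref{eq:V} by $s$, and
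\[
\E[(\mathsf LV)\,U]=\frac12\sum_i\E[\Delta_iV\,\Delta_iU].
\]

\emph{Step 1.} We claim that for $V\in\mathcal P_D$, $D\ge1$,
\begin{equation}\label{eq:split}
\frac12\sum_i\E'[\Delta_iV\Delta_iW]=U_0+U_1,
\end{equation}
where $U_0\in\mathcal P_{D-1}$, $\|U_0\|_2\le C\|V\|_2$, and $U_1\in\mathcal P_{D+d}$, $\|U_1\|_2\le C\theta\|V\|_2$.

We may assume that $V$ has the form \eqref{eq:V}. The left side of \eqref{eq:split} then equals
\[
\tfrac12\big(V\mathsf LW+W\mathsf LV-\mathsf L(VW)\big)=\tfrac12(s+d-\mathsf L)(VW).
\]
Sort the terms of $VW$ according to which indices of $v$ are shared with $a$; say there are $r$ of them. In each shared variable, write $xh_k(x)$ as a constant plus a centered polynomial; say the constant is chosen $l$ times. This expresses $VW$ through boundedly many sums of the type \eqref{eq:H}, whose coefficient arrays are bounded multiples of $v\star_r^la$. No restriction is needed on the $l$ summed indices, because $v$ and $a$ vanish on diagonals.

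The terms with $r=0$ are annihilated by $s+d-\mathsf L$. The terms with $l=d$ have degree at most $D-d$ and produce $U_0$. All other terms have norm at most $C\theta\|v\|$, by Lemma~\ref{lem:glue}. Since $\mathsf L$ preserves each $\mathcal P_{D'}$ and has norm at most $D'$ on it, the claim follows.

\emph{Step 2.} Let $\mathsf A(N,D)$ be the following assertion. There is $K$ such that to each $U\in\mathcal P_D$ correspond numbers $c_0,\dots,c_K$ with
\[
\Big|\E[Uf(W)]-\sum_{j=0}^Kc_j\E f^{(j)}(W)\Big|\le C_{N,D,b}\,\theta^N\|U\|_2\|f\|_{K,b}
\]
for all $b$ and $f$. It is trivial if $N=0$ or $D=0$. Let $N,D\ge1$, and assume $\mathsf A(N,D-1)$ as well as $\mathsf A(N-1,D')$ for all $D'$.

Let $V\in\mathcal P_D$ be the centered solution of $\mathsf LV=U-\E U$. Then $\|V\|_2\le\|U\|_2$ and $\sum_i\|\Delta_iV\|_2^2\le2\|U\|_2^2$. By Taylor's formula,
\begin{align*}
\E[Uf(W)]-\E U\,\E f(W)&=\frac12\sum_i\E\big[\Delta_iV\,(f(W+\Delta_iW)-f(W))\big]\\
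&=\sum_{j=1}^N\E[\Gamma_jf^{(j)}(W)]+{\rm Rem},
\end{align*}
where
\[
\Gamma_j=\frac1{2\,j!}\sum_i\E'[\Delta_iV(\Delta_iW)^j]\in\mathcal P_{D+jd}.
\]
By \eqref{eq:H}, $\Delta_iW$ is $O(\sqrt{\tau_i})$ in every Lebesgue norm of finite exponent. Also $\sum_i\tau_i^j\le\theta^{2j}$ for $j\ge2$. The Cauchy--Schwarz inequality therefore gives
\[
|{\rm Rem}|\le C\theta^{N+1}\|U\|_2\|f\|_{N+1,b},\qquad\|\Gamma_j\|_2\le C\|\Gamma_j\|_1\le C\theta^j\|U\|_2\quad(j\ge2).
\]
By Step 1, $\Gamma_1=U_0+U_1$. Apply $\mathsf A(N,D-1)$ to $U_0$. Apply $\mathsf A(N-1,\cdot)$ to $U_1,\Gamma_2,\dots,\Gamma_N$, whose norms are $O(\theta\|U\|_2)$. This proves $\mathsf A(N,D)$.

\emph{Step 3.} Take $U=W$, adding zero coefficients if necessary so that $K\ge3$. For $f(x)=x^l$ with $l\le K$, the recursion between moments and cumulants says exactly that
\[
\E[Wf(W)]=\sum_{j=0}^l\frac{\kappa_{j+1}}{j!}\E f^{(j)}(W).
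\]
Compare this with Step 2, for $b=K$ and successively for $l=0,\dots,K$. We obtain $c_l=\kappa_{l+1}/l!+O(\theta^N)$. As $\kappa_1=0$, the theorem follows.
\end{proof}

Theorem~\ref{thm:converse} calls for a first order operator. We obtain one by changing the target.

\begin{corollary}\label{cor:target}
For every $N\ge1$ there are $K'$ and $b$ with the following property. To each $W$ corresponds a polynomial $P$ of degree at most $b$ such that $p_*(x)=\phi(x)\exp\int_0^xP$ satisfies
\[
\mathcal S_{K'}(p_*,W)\le C\theta^N,
\]
and all coefficients of $P-\frac{\kappa_3}2H_2-\frac{\kappa_4}6H_3$ are $O(\kappa_3^2+\theta^5)$.
\end{corollary}

\begin{proof}
Put $\mathcal B=\sum_{j=2}^K\frac{\kappa_{j+1}}{j!}\partial^j$ and $\mathcal A=\partial-x+\mathcal B$. Theorem~\ref{thm:identity} bounds $\E[\mathcal Af(W)]$. By Lemma~\ref{lem:cum}, the coefficients of $\mathcal B$ are $O(\gamma)$, and $\gamma\le C\theta^2$.

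By removing leading terms one at a time, any differential operator $\mathcal D$ with polynomial coefficients can be written as
\[
\mathcal D=P_{\mathcal D}+(\partial-x)\mathcal E_{\mathcal D}.
\]
Here $P_{\mathcal D}$ is a polynomial, $\mathcal E_{\mathcal D}$ is another such operator, and both depend linearly on $\mathcal D$. Integration against $\phi$ shows that $P_{\partial^j}=H_j$.

Define $\mathcal D_1=\mathcal B$ and $\mathcal D_{m+1}=-\mathcal B\mathcal E_{\mathcal D_m}$. Then $\mathcal D_m$ has coefficients $O(\gamma^m)$, and
\[
\mathcal D_m=P_{\mathcal D_m}+\mathcal A\mathcal E_{\mathcal D_m}+\mathcal D_{m+1}.
\]
Let $P=\sum_{m\le N}P_{\mathcal D_m}$ and $\mathcal E=\sum_{m\le N}\mathcal E_{\mathcal D_m}$. Summing over $m\le N$ gives
\[
\T_{p_*}=\partial-x+P=\mathcal A(1-\mathcal E)-\mathcal D_{N+1}.
\]
All orders and degrees here are bounded in terms of $N$ and $d$. So Theorem~\ref{thm:identity}, applied to $(1-\mathcal E)f$, yields the first claim. Finally $P=\sum_{j=2}^K\kappa_{j+1}H_j/j!+O(\gamma^2)$ coefficientwise, and Lemma~\ref{lem:cum} yields the second.
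\end{proof}

\section{Applications}\label{sec:appl}

Call a sequence of kernels $(a_n)$ \emph{nondegenerate} if
\[
\sup_n\|a_n\|<\infty,\qquad\tau(a_n)\to0,\qquad\liminf_nR_k(a_n)>0\ \text{ for every }k\ge3.
\]
The number of variables may depend on $n$ in any way.

\begin{theorem}\label{thm:limit}
Assume \eqref{eq:C}. Let $W_n=F_n(X)$ be polynomials of degree $d\ge2$ whose leading kernels are nondegenerate. Suppose that $W_n\to W_\infty$ in law and $\E W_n^2\to\E W_\infty^2<\infty$. Then $W_\infty$ has a $C^\infty$ density $p$, and for each $j$ the densities of $W_n$ are eventually $C^j$ and converge to $p$ uniformly with $j$ derivatives. Moreover
\[
\J(p,W_n)\to0
\]
whenever $p$ satisfies \eqref{eq:score}. Condition \eqref{eq:score} holds automatically if $W_\infty$ is distributed as $YZ$, with $Z\sim\mathcal N(0,1)$ independent of $Y\ge0$.
\end{theorem}

\begin{proof}
Apply Theorem~\ref{thm:cf}, with $k$ arbitrarily large, to a fixed multiple of $F_n$. Then apply Lemma~\ref{lem:qual}.

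For the last claim, note that $Y>0$ a.s., because $W_\infty$ has no atom. The function $s\mapsto p(\sqrt s)=\E[Y^{-1}\phi(\sqrt s/Y)]$ is a Laplace transform, so it is positive, decreasing and log-convex on $(0,\infty)$. Hence $-p'(x)/(xp(x))$ is nonnegative and nonincreasing in $|x|$. Since $p$ is smooth and even, this ratio is at most $-p''(0)/p(0)$.
\end{proof}

\begin{remark}
The rank condition cannot be omitted, as an example from \cite{HMP} shows. For Gaussian inputs, let $Z_n=n^{-1/2}\sum_{i\le n}X_i$ and $W_n=Z_n+Z_n^2/n$. Then $W_n\to\mathcal N(0,1)$ and all other hypotheses hold. But the density of $W_n$ is unbounded, so $\J(\phi,W_n)=\infty$.
\end{remark}

For homogeneous sums with a Gaussian limit, the rank condition is automatic. We use the invariance principle of \cite{MOO}: if $\|a_n\|$ is bounded, $\tau(a_n)\to0$ and $\E|X_1|^3<\infty$, then
\begin{equation}\label{eq:moo}
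\E f(Q_{a_n}(X))-\E f(Q_{a_n}(G))\to0
\end{equation}
for bounded Lipschitz $f$, where $G$ is standard Gaussian. The third moment is not needed for i.i.d.\ inputs. Indeed, if $\bar X_i$ is a standardized truncation of $X_i$, then
\[
\|Q_a(X)-Q_a(\bar X)\|_2^2=2\,d!\,\|a\|^2\big(1-(\E X_1\bar X_1)^d\big),
\]
which is uniformly small when the truncation level is high.

\begin{corollary}\label{cor:dejong}
Assume \eqref{eq:C}. Let $W_n=Q_{a_n}(X)$ be homogeneous sums of degree $d\ge2$ with unit variance and $\tau(a_n)\to0$. Then
\[
W_n\to\mathcal N(0,1)\text{ in law}\quad\Longleftrightarrow\quad\J(\phi,W_n)\to0 .
\]
\end{corollary}

\begin{proof}
The implication from right to left follows from \eqref{eq:pinsker}. Conversely, \eqref{eq:moo} gives $Q_{a_n}(G)\to\mathcal N(0,1)$ in law. By the theorem of Nualart and Peccati \cite{NuPe}, this is equivalent to $\theta(a_n)\to0$. By Lemma~\ref{lem:rank} the sequence $(a_n)$ is nondegenerate, and Theorem~\ref{thm:limit} applies.
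\end{proof}

We now turn to the rate. Although the limit is Gaussian, the proof goes through the distance to the non-Gaussian target $p_*$.

\begin{theorem}\label{thm:rate}
Assume \eqref{eq:C}, let $X_1$ have moments of all orders, and let $d\ge2$. There are $\delta_0,C>0$, depending only on $d$ and the law of $X_1$, with the following property. Every homogeneous sum $W=Q_a(X)$ of degree $d$, with unit variance and $\delta=|\kappa_4|+\sum_i\tau_i^2\le\delta_0$, satisfies
\begin{equation}\label{eq:rate}
\left|\sqrt{\J(\phi,W)}-\sqrt{\frac{\kappa_3^2}2+\frac{\kappa_4^2}6}\,\right|\le C\big(\kappa_3^2+\delta^{5/4}\big).
\end{equation}
In particular $\J(\phi,W)\le C(\kappa_3^2+\delta^2)$, which is $O(\delta)$. If in addition $\E X_1^3=0$ and $\E X_1^4\ge3$, then $\kappa_4>0$ and
\begin{equation}\label{eq:exact}
\J(\phi,W)=\Big(\frac{\kappa_3^2}2+\frac{\kappa_4^2}6\Big)\big(1+O(\kappa_4^{1/4})\big).
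\end{equation}
\end{theorem}

\begin{proof}
Take $K'$, $P$ and $p_*$ from Corollary~\ref{cor:target} with $N=40$. By Lemma~\ref{lem:cum}, $\theta$ is small when $\delta_0$ is. Lemma~\ref{lem:rank} and Theorem~\ref{thm:cf} then give $|\E e^{itW}|\le C|t|^{-K'-13}$. So $W$ has a density $q$ with $\|q\|_{K'+11,0}\le C$. The score $-x+P(x)$ of $p_*$ has bounded degree and bounded coefficients. Theorem~\ref{thm:converse} now gives
\[
\Big\|\frac{q'}{q}(W)+W-P(W)\Big\|_2^2=\J(p_*,W)\le C\theta^{10}.
\]
By the triangle inequality,
\[
\sqrt{\J(\phi,W)}=\Big\|\frac{\kappa_3}2H_2(W)+\frac{\kappa_4}6H_3(W)\Big\|_2+O(\kappa_3^2+\theta^5).
\]
By Lemma~\ref{lem:cum}, the first six moments of $W$ are within $O(\gamma)$ of the Gaussian ones. The last norm is therefore $(\kappa_3^2/2+\kappa_4^2/6)^{1/2}(1+O(\gamma))$. Since $\gamma(|\kappa_3|+|\kappa_4|)\le C(\kappa_3^2+\theta^8)$ and $\theta^4\le C\delta$, we obtain \eqref{eq:rate}. The next claim follows because $\kappa_3^2\le C\delta$.

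If $\E X_1^3=0$ and $\E X_1^4\ge3$, then $\kappa_4\ge\kappa_4(Q_a(G))$, as observed in \cite{NPPS}. Indeed, fix in \eqref{eq:leonov} a nonempty family of blocks of size four. The pairings of the remaining cells add up to $\sum_{\mathbf j}\E[Q_{a(\mathbf j,\cdot)}(G)^4]\ge0$, with a nonnegative weight. Hence $\kappa_4\ge\theta^4\ge\iota>0$ and $\delta\le2\kappa_4$. Thus \eqref{eq:rate} implies \eqref{eq:exact}.
\end{proof}

\begin{example}[Iterated sums]
Let the $X_{l,i}$ be i.i.d.\ and satisfy \eqref{eq:C}. Put
\[
W_n=n^{-d/2}\sum_{i_1<\dots<i_d\le n}X_{1,i_1}\cdots X_{d,i_d}.
\]
The influences are $O(1/n)$. By \eqref{eq:moo}, $W_n$ converges in law, with its second moment, to the iterated integral of $d$ independent Brownian motions on $[0,1]$. Conditioning on the first $d-1$ of them shows that the limit is a Gaussian scale mixture $YZ$, the family considered at the end of \cite{LS}.

To check the rank condition, use Lemma~\ref{lem:test} with $y^l_j$ supported on the $l$th group of variables and equal there to $n^{-1/2}f^l_j(i/n)$. The entries of the matrix converge to
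\[
\frac1{d!}\int_{0<t_1<\dots<t_d<1}f^1_{j_1}(t_1)\cdots f^d_{j_d}(t_d)\,dt .
\]
Take $f^l_j(t)=t^{jk^l}$ for $l<d$. Integrating out $t_1,\dots,t_{d-1}$ produces nonzero multiples of $\nu$ distinct monomials. Take these monomials as the $f^d_j$. The limiting determinant is then a nonzero multiple of their Gram determinant. Hence $\J(p,W_n)\to0$, where $p$ is the density of the iterated integral.

The same argument applies to the kernel ${\rm sign}(t-s)$, which defines an injective operator. Thus the discrete L\'evy area $n^{-1}\sum_{i,j\le n}{\rm sign}(j-i)X_{1,i}X_{2,j}$ converges in generalized Fisher information to $p(x)=1/(2\cosh(\pi x/2))$.
\end{example}

\begin{example}[Serial covariance]
Let $W_n=n^{-1/2}\sum_{i\le n}X_iX_{i+1}$, with inputs as in Theorem~\ref{thm:rate}, and write $\mu_j=\E X_1^j$. Then $\delta=O(1/n)$ and $\kappa_3=\mu_3^2/\sqrt n$, so
\[
n\,\J(\phi,W_n)\to\mu_3^4/2 .
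\]
If $\mu_3=0$, then $n\kappa_4\to\mu_4^2+6\mu_4-9$, and
\[
n^2\J(\phi,W_n)\to(\mu_4^2+6\mu_4-9)^2/6 .
\]
\end{example}

We close by comparing these results with earlier ones. Corollary~\ref{cor:dejong} carries the theorem of Johnson and Barron \cite{JB} to every degree, with the same assumption on the inputs. Under \eqref{eq:C}, it upgrades to Fisher information both de Jong's theorem for homogeneous sums \cite{dJ} and the universality theorem of \cite{NPR}. Total variation versions of the invariance principle appear in \cite{NPo,BC}.

For Gaussian inputs and Gaussian limits, convergence in entropy is due to \cite{NPS}. Convergence in Fisher information was obtained in \cite{NN} under a negative moment assumption, which was removed in \cite{HMP}. For quadratic forms, smooth convergence of densities is proved in \cite{HMPquad} for inputs that are smooth nondegenerate functionals of a Gaussian field, and Fisher information bounds are derived in \cite{Dung} from explicit representations of the score. Theorem~\ref{thm:limit} needs no such structure; the inputs need not even have a density.

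By \eqref{eq:pinsker}, Theorem~\ref{thm:rate} bounds the $L^1$ and uniform distances between $q$ and $\phi$ by $C(|\kappa_3|+|\kappa_4|+\sum_i\tau_i^2)$. By the logarithmic Sobolev inequality, the relative entropy is at most a constant times the square of this quantity. The Wasserstein bound of \cite{DP}, which needs only four moments, is of order $\sqrt{|\kappa_4|+\tau(a)}$. For Gaussian inputs we recover the optimal total variation rate of \cite{NPopt}, and \eqref{eq:exact} sharpens the bound $\J\le C\kappa_4$ of \cite{NN,HMP}. The constants $1/2$ and $1/6$ are those found for i.i.d.\ sums in \cite{BCG}. Finally, expansions of all orders on Wiener chaos are given in \cite{MPS}, where they are transferred to homogeneous sums under a matching of moments. Theorem~\ref{thm:identity} requires no matching.

\appendix

\section{Bounds for connected diagrams}

We prove Lemma~\ref{lem:diagram}. For a set $U$ of rows, let $T_U$ be the product of the corresponding copies of $a$, summed over the indices of those blocks that lie entirely in $U$. For disjoint $U$ and $U'$, the array $T_{U\cup U'}$ has the form $T_U\star_r^lT_{U'}$. As $\pi$ is connected and $m\ge3$, Lemma~\ref{lem:glue} gives three facts.
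\begin{enumerate}
\item[(a)] $\|T_{U\cup U'}\|\le\|T_U\|\|T_{U'}\|$.
\item[(b)] If $U$ consists of two adjacent rows, then $\|T_U\|\le\theta^2$. (The case $l=d$ would disconnect $U$ from the other rows.)
\item[(c)] If a row $x\notin U$ is adjacent to $U$, and some block meeting $x$ does not lie in $U\cup\{x\}$, then $\|T_{U\cup\{x\}}\|\le\theta\|T_U\|$.
\end{enumerate}
The case $m=3$ follows from (a), (b) and $\|a\|\le1$.

Let $m\ge4$. Partition the rows into as many connected sets of size at least two as possible. No part $U$ contains two disjoint edges. Otherwise we could extend them to a spanning tree of $U$ and cut the tree between them. So the graph induced on $U$ is a single edge, a triangle, or a star with at least two leaves. By (a), it suffices to show that $\|T_U\|\le\theta^{|U|}$ in each case.

For an edge this is (b). For a triangle, connectedness and $m\ge4$ provide a row of $U$ that meets a block not lying in $U$. Apply (b) to the other two rows, and then (c).

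For a star, every leaf meets a block not lying in $U$. Indeed, the leaves are not adjacent to each other, so otherwise all $d$ blocks of that leaf would join it to the center alone, and the center would have no cell left for another leaf. Apply (b) to the center and one leaf, and then (c) to each remaining leaf.

Finally, let $m=4$ and suppose that some block meets rows $1,2,3$. Row $4$ is adjacent to one of these, say row $3$. Then $T_{\{1,2\}}=a\star_r^la$ with $l<r$, so
\[
|N_\pi|\le\|T_{\{1,2\}}\|\,\|T_{\{3,4\}}\|\le\sqrt\iota\,\theta^2 .
\]
This completes the proof.

\begin{thebibliography}{99}

\bibitem{BC} V. Bally and L. Caramellino, Total variation distance between stochastic polynomials and invariance principles, \emph{Ann. Probab.} 47 (2019).

\bibitem{Ba} A. D. Barbour, Asymptotic expansions based on smooth functions in the central limit theorem, \emph{Probab. Theory Related Fields} 72 (1986).

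\bibitem{BBNP} H. Bierm\'e, A. Bonami, I. Nourdin and G. Peccati, Optimal Berry--Esseen rates on the Wiener space: the barrier of third and fourth cumulants, \emph{ALEA} 9 (2012).

\bibitem{BCG} S. G. Bobkov, G. P. Chistyakov and F. G\"otze, Fisher information and the central limit theorem, \emph{Probab. Theory Related Fields} 159 (2014).

\bibitem{BCGstable} S. G. Bobkov, G. P. Chistyakov and F. G\"otze, Fisher information and convergence to stable laws, \emph{Bernoulli} 20 (2014).

\bibitem{dJ} P. de Jong, A central limit theorem for generalized multilinear forms, \emph{J. Multivariate Anal.} 34 (1990).

\bibitem{DP} C. D\"obler and G. Peccati, Quantitative de Jong theorems in any dimension, \emph{Electron. J. Probab.} 22 (2017).

\bibitem{Dung} N. T. Dung, Rates of Fisher information convergence in the central limit theorem for nonlinear statistics, arXiv:2205.14446.

\bibitem{Gl} G. Glaeser, Racine carr\'ee d'une fonction diff\'erentiable, \emph{Ann. Inst. Fourier} 13 (1963).

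\bibitem{Go} F. G\"otze, Asymptotic expansions for bivariate von Mises functionals, \emph{Z. Wahrsch. Verw. Gebiete} 50 (1979).

\bibitem{HMP} R. Herry, D. Malicet and G. Poly, Superconvergence phenomenon in Wiener chaoses, \emph{Ann. Probab.} 52 (2024).

\bibitem{HMPquad} R. Herry, D. Malicet and G. Poly, Regularity of laws via Dirichlet forms: application to quadratic forms in independent and identically distributed random variables, arXiv:2303.09488.

\bibitem{JB} O. Johnson and A. Barron, Fisher information inequalities and the central limit theorem, \emph{Probab. Theory Related Fields} 129 (2004).

\bibitem{LS} C. Ley and Y. Swan, Stein's density approach and information inequalities, \emph{Electron. Commun. Probab.} 18 (2013); arXiv:1210.3921.

\bibitem{MPS} P. Mansanarez, G. Poly and Y. Swan, Edgeworth expansion on Wiener chaos, arXiv:2510.14002.

\bibitem{MOO} E. Mossel, R. O'Donnell and K. Oleszkiewicz, Noise stability of functions with low influences: invariance and optimality, \emph{Ann. of Math.} 171 (2010).

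\bibitem{NN} I. Nourdin and D. Nualart, Fisher information and the fourth moment theorem, \emph{Ann. Inst. Henri Poincar\'e Probab. Stat.} 52 (2016).

\bibitem{NPbook} I. Nourdin and G. Peccati, \emph{Normal Approximations with Malliavin Calculus}, Cambridge University Press, 2012.

\bibitem{NPopt} I. Nourdin and G. Peccati, The optimal fourth moment theorem, \emph{Proc. Amer. Math. Soc.} 143 (2015).

\bibitem{NPPS} I. Nourdin, G. Peccati, G. Poly and R. Simone, Classical and free fourth moment theorems: universality and thresholds, \emph{J. Theoret. Probab.} 29 (2016).

\bibitem{NPR} I. Nourdin, G. Peccati and G. Reinert, Invariance principles for homogeneous sums: universality of Gaussian Wiener chaos, \emph{Ann. Probab.} 38 (2010).

\bibitem{NPS} I. Nourdin, G. Peccati and Y. Swan, Entropy and the fourth moment phenomenon, \emph{J. Funct. Anal.} 266 (2014).

\bibitem{NPo} I. Nourdin and G. Poly, An invariance principle under the total variation distance, \emph{Stochastic Process. Appl.} 125 (2015).

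\bibitem{NuPe} D. Nualart and G. Peccati, Central limit theorems for sequences of multiple stochastic integrals, \emph{Ann. Probab.} 33 (2005).

\bibitem{PT} G. Peccati and M. S. Taqqu, \emph{Wiener Chaos: Moments, Cumulants and Diagrams}, Springer, 2011.

\bibitem{SDHR} C. Stein, P. Diaconis, S. Holmes and G. Reinert, Use of exchangeable pairs in the analysis of simulations, in \emph{Stein's Method: Expository Lectures and Applications}, IMS, 2004.

\end{thebibliography}

\end{document}
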